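# From Doubly Robust Policy Gradient to All Unbiased Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all unbiased policy gradient (PG) estimators that can be computed from $n$ on-policy trajectories of a finite episodic MDP. Up to splicing trajectories at shared states, each is the doubly robust estimator DR-PG (Huang & Jiang, 2020) with leave-one-out critics, plus control variates of one further kind, built from products of two determinants. DR-PG alone accounts for every unbiased estimator if and only if $n$ is below an explicit threshold, which for layers of equal size is the number of states per layer. For every $n\ge2$, DR-PG with suitable critics attains the exact minimum variance of unbiased estimation at any given MDP. When the side information is a finite list of candidate MDPs, however, the determinants can give zero variance where no doubly robust estimator can.

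## 1. Introduction

Unbiased PG estimators are usually designed by adding a mean-zero term to REINFORCE. State baselines, state-action baselines and trajectory-wise control variates all arise this way. Huang & Jiang (2020) showed that these are special cases of one estimator, DR-PG, obtained by differentiating the doubly robust (DR) estimator for off-policy evaluation (OPE). They remark that differentiating importance sampling estimators recovers most unbiased PG estimators.

This suggests a converse question: *is every unbiased PG estimator doubly robust, and if not, can the others have lower variance?* The question has most content for a batch of trajectories. A batch estimator may fit critics on some trajectories, pool those that meet at a state, or combine them in any other nonlinear way.

**Summary of the Paper** We answer both parts. Let $w_t$ be the number of states at time $t$, and let $m_t$ be the number of free action probabilities before time $t$. Define

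$$
n^\star:=\min\{w_t:\ 1\le t\le T,\ w_t\le m_t\},\qquad \min\emptyset:=\infty. \tag{1}
$$

For example, $n^\star=w$ if $T\ge2$, every intermediate layer has $w$ states, and every state has at least two actions.

Theorem 3 lists all unbiased estimators for every batch size. Theorem 6 shows that all of them are doubly robust exactly when $n<n^\star$. Theorems 8 and 9 compare variances. Table 1 collects the results.

| Batch size | All unbiased estimators, after splicing | Is DR-PG optimal given the true MDP? | Is it optimal given a list of candidates? |
|---|---|---|---|
| $n<n^\star$ | DR-PG | Yes | Yes |
| $n\ge n^\star$ | DR-PG plus determinants | Yes, if $n\ge2$ | Not always |

*Table 1. Critics may depend on the current history and on the other trajectories. Unbiasedness is required in all MDPs, whatever the side information.*

## 2. Related Work

DR-PG extends the estimator of Cheng et al. (2019) and derives from the DR estimator of Jiang & Li (2016). Huang & Jiang (2020) prove a Cramér–Rao bound for DAG MDPs, and show that DR-PG attains it on trees. Kallus & Uehara (2020) and Ni et al. (2022) attain the Markov bound asymptotically. Leave-one-out baselines (Kool et al., 2019), pooling at shared states (Zhu et al., 2026) and optimized control variates (Zhao et al., 2026) give particular families of estimators. Our results concern all unbiased estimators at each finite $n$.

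The closest earlier result is by Hoeffding (1977). For a family of distributions defined by linear constraints, he showed that every symmetric unbiased estimator of zero has leave-one-out form. This settles our question for tree MDPs, whose trajectory laws form such a family. Robins et al. (1994) give an asymptotic counterpart for missing data. The Markov property is a nonlinear constraint, and to our knowledge the classification under it is new.

We borrow several tools:

- Grünewälder & Obermayer (2011) condition value estimators on transition counts.
- Kagan & Palamodov (1967) study unbiased estimators of zero through polynomial ideals. Garcia et al. (2005) study the ideals of Bayesian networks.
- Our determinants express rank constraints, like the tetrads of factor analysis (see Drton et al., 2007).
- We prove completeness of the list by the method of Kempf (1976), as presented by Weyman (2003). With one decision and one intermediate layer, our ideal reduces to one studied by Herzog (1974).

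## 3. Preliminaries

### 3.1 Markov Decision Processes

Fix disjoint finite layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T,\mathcal S_{T+1}=\{\bot\}$, finite action sets $\mathcal A_s$, and a finite reward set with at least two elements. Put

$$
w_t:=|\mathcal S_t|,\qquad m_t:=\sum_{k<t}\sum_{s\in\mathcal S_k}(|\mathcal A_s|-1).
$$

An MDP $M$ is any kernel $P(r,s'\mid s,a)$ from each layer to the next. We allow $r$ and $s'$ to be dependent, whereas Huang & Jiang (2020) draw them independently. Their estimator is unbiased in either model.

The policy $\pi=\pi_\theta$, with $\theta\in\mathbb R^d$, is known and gives every action positive probability. The target is $\nabla J=\nabla_\theta\mathbb E[\sum_{t=0}^T\gamma^tr_t]$, where $0<\gamma\le1$. At time $t$, a trajectory $\tau$ has *history* $h_t=(s_0,a_0,r_0,\dots,s_t)$ and *tail* $(s_t,a_t,r_t,\dots,\bot)$.

### 3.2 Doubly Robust Policy Gradient

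Let $S_t:=\sum_{k\le t}\nabla_\theta\log\pi_\theta(a_k|s_k)$. The standard estimator is $\mathrm{PG}(\tau)=\sum_t\gamma^tr_tS_t$. An *action control variate* is a function

$$
u(\tau)=\sum_{k=0}^T\Big(b_k(h_k,a_k)-\mathbb E_{a\sim\pi(\cdot|s_k)}\,b_k(h_k,a)\Big). \tag{2}
$$

It has mean zero in every MDP. We say it *precedes layer $t$* if $b_k=0$ for all $k\ge t$.

DR-PG takes two freely chosen critics: $\tilde Q$ for the Q-function and $\tilde G$ for its gradient. After collecting terms, it equals $\mathrm{PG}-u$ with

$$
b_k=\gamma^k\big(\tilde G_k+\tilde Q_kS_k\big).
$$

If the critics may depend on $(h_k,a_k)$, the freedom in $\tilde G$ makes $b_k$ an arbitrary $\mathbb R^d$-valued function.

### 3.3 Batch Estimators and Splicing

An estimator is a function $f$ of $n$ independent trajectories $\tau^1,\dots,\tau^n$. It is *unbiased* if $\mathbb E_Mf=\nabla J$ for every $M$. We write $g:=\frac1n\sum_i\mathrm{PG}(\tau^i)$.

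Let $N_e$ count the occurrences of the transition $e=(s,a,r,s')$ in the batch. The *spliced* estimator $\bar f(N)$ is the average of $f$ over all batches with counts $N$. Equivalently, at each state we match incoming histories to outgoing tails at random, and take the expectation. Batches with equal counts are equally likely in every MDP. Splicing therefore preserves the mean and cannot increase the covariance.

**Definition 1.** A *leave-one-out DR-PG* is the average of DR-PG over $\tau^1,\dots,\tau^n$, where the critics used at step $k$ of $\tau^i$ may depend on $(h_k^i,a_k^i)$ and on the other trajectories $\tau^{-i}$. An estimator $f$ is *doubly robust* if $\bar f=\bar f'$ for some leave-one-out DR-PG $f'$.

### 3.4 Further Notations

Introduce a variable $x_e$ for each transition. To a scalar estimator $f$ we attach the polynomial

$$
\Phi(f):=\sum_{\tau^1,\dots,\tau^n}f(\tau^1,\dots,\tau^n)\prod_{i,t}\pi(a_t^i|s_t^i)\,x_{e_t^i}=\sum_N\bar f(N)\,\omega(N)\,x^N.
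$$

Here

$$
\omega(N):=\prod_{s\ne\bot}N_s!\ \prod_{e=(s,a,r,s')}\frac{\pi(a|s)^{N_e}}{N_e!},
$$

and $N_s$ counts the transitions leaving $s$. Then $\mathbb E_Mf=\Phi(f)(P)$, and $\Phi(f)=\Phi(f')$ if and only if $\bar f=\bar f'$. The map $\Phi$ is also multiplicative on functions of disjoint sets of trajectories.

The *divergence* of a monomial $x^N$ is the vector of outflow minus inflow at each state. It defines a grading of $\mathbb R[x]$. The image $\mathcal P_n$ of $\Phi$ is the component with divergence $n$ at $s_0$, $-n$ at $\bot$, and zero elsewhere, since every such integer flow splits into $n$ paths.

## 4. Warm-up: Control Variates from Rank Constraints

The past influences the future only through the $w_t$ states of layer $t$. This bounds the rank of any covariance matrix between past and future, and with $w_t$ trajectories we can turn the bound into a control variate.

Fix $1\le t\le T+1$ with $w:=w_t\le n$. Let $u_1,\dots,u_w$ be scalar action control variates preceding layer $t$. Let $v_1,\dots,v_w$ be any functions of the tail at time $t$, and let $\kappa$ be any function of $n-w$ trajectories. We call

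$$
C=\det\big[u_j(\tau^i)\big]_{i,j\le w}\cdot\det\big[v_k(\tau^i)\big]_{i,k\le w}\cdot\kappa(\tau^{w+1},\dots,\tau^n) \tag{3}
$$

a *determinantal control variate at layer $t$*.

**Proposition 2.** *We have $\mathbb E_MC=0$ for every $M$.*

*Proof.* Expanding both determinants gives Andréief's identity,

$$
\Phi(C)=w!\,\det\big[\Phi(u_jv_k)\big]_{j,k}\ \Phi(\kappa). \tag{4}
$$

Evaluate it at $x=P$. By the Markov property,

$$
\mathbb E[u_jv_k]=\sum_{s\in\mathcal S_t}\mathbb E\big[u_j\mathbf 1\{s_t=s\}\big]\,\beta_k(s),
$$

where $\beta_k(s)$ is the mean of $v_k$ for a tail started at $s$. The square matrix $\big(\mathbb E[u_j\mathbf 1\{s_t=s\}]\big)_{j,s}$ has row sums $\mathbb Eu_j=0$, so it is singular. Hence $\det[\mathbb Eu_jv_k]=0$. ∎

**Remark** At the terminal layer, $w=1$ and the tail is constant. Then (3) reads $u(\tau^1)\kappa(\tau^2,\dots,\tau^n)$, the contribution of a leave-one-out critic. At an earlier layer, (3) multiplies a function of a trajectory's actions by a function of *its own future*, which a critic cannot do.

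## 5. The General Form of Unbiased PG

### 5.1 Classification

**Theorem 3.** *For every $n\ge1$, an estimator $f$ is unbiased if and only if*

$$
\bar f=\bar f_{\rm DR}+\bar C,
$$

*where $f_{\rm DR}$ is a leave-one-out DR-PG, and each coordinate of $C$ is a sum of determinantal control variates at layers $1\le t\le T$ with $w_t\le\min(n,m_t)$.*

The proof uses matrices of polynomials. Choose a reference action at each state. For $s\in\mathcal S_t$, $s'\in\mathcal S_{t+1}$ and each non-reference action $a$, set

$$
X_t(s,s'):=\sum_{a',r}\pi(a'|s)\,x_{s,a',r,s'},\qquad D_t\big((s,a),s'\big):=\sum_rx_{s,a,r,s'}-X_t(s,s').
$$

Since $\pi>0$, all these entries are linearly independent linear forms. Starting from a matrix $O_0$ with no rows, define

$$
O_{t+1}:=\begin{pmatrix}O_tX_t\\ D_t\end{pmatrix},\qquad y_t:=X_tX_{t+1}\cdots X_T,\qquad y_{T+1}:=1.
$$

The matrix $O_t$ has size $m_t\times w_t$, and its rows are indexed by pairs $(s,a)$ from layers before $t$. Let $I_t$ be the ideal generated by its $w_t\times w_t$ minors. Thus $I_t=0$ when $m_t<w_t$, and $I_{T+1}$ is generated by the entries of the vectors $D_ky_{k+1}$.

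The entry $O_t((s,a),s')$ is a linear combination of paths from $s$ to $s'$. Every minor is therefore homogeneous for divergence.

**Lemma 4.** *The space $I_t\cap\mathcal P_n$ is spanned by the polynomials $\Phi(C)$ of the determinantal control variates at layer $t$, and is zero if $n<w_t$. In particular, $f$ is doubly robust if and only if every coordinate of $\Phi(f-g)$ lies in $I_{T+1}$.*

*Proof.* Action control variates preceding layer $t$ are spanned by

$$
u_{h,a}=\mathbf 1\{h_k=h\}\Big(\frac{\mathbf 1\{a_k=a\}}{\pi(a|s)}-1\Big),
$$

where $k<t$, the history $h$ ends at $s\in\mathcal S_k$, and $a$ is a non-reference action. Let $v$ be the indicator of a tail $\phi$ starting at $s'\in\mathcal S_t$. Summing over the steps from $k$ to $t$ shows that $\Phi(u_{h,a}v)$ is a positive multiple of $x^h\,O_t((s,a),s')\,x^\phi$.

Use such functions in (3), and take $\kappa$ to be the indicator of $n-w$ given trajectories. Then (4) becomes

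$$
\Phi(C)=c\,\det\big[O_t((s_j,a_j),s'_k)\big]_{j,k}\ \prod_jx^{h_j}\prod_kx^{\phi_k}\prod_{i>w}x^{\tau^i},\qquad c>0, \tag{5}
$$

where $j$ and $k$ enumerate the chosen histories and tails. The determinant is zero or, up to sign, a minor of $O_t$. By multilinearity, $\Phi(C)\in I_t\cap\mathcal P_n$ for every $C$ of the form (3).

Conversely, by homogeneity $I_t\cap\mathcal P_n$ is spanned by nonzero products $\Delta x^N\in\mathcal P_n$, where $\Delta$ is a minor with rows $(s_j,a_j)$. At a non-initial state $s$ before layer $t$, the inflow of $N$ exceeds its outflow by $\#\{j:s_j=s\}$. Walking backward, we can thus remove from $N$ one path from $s_0$ to each $s_j$. This path is empty if $s_j=s_0$.

If $t\le T$, outflow exceeds inflow by one at each state of $\mathcal S_t$, and later nonterminal states are balanced. Walking forward, we remove one tail from each state of $\mathcal S_t$.

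What remains is balanced at all intermediate states and has outflow $n-w$ at $s_0$. Hence $n\ge w$, the remainder consists of $n-w$ trajectories, and $\Delta x^N$ is a multiple of (5).

The last claim is the case $t=T+1$, because $\Phi$ ignores the order of the trajectories. ∎

The main step is to show that there are no further relations.

**Lemma 5.** *If $F\in\mathcal P_n$ vanishes at every kernel $P$, then $F\in I_1+\dots+I_{T+1}$.*

The proof is in Appendix A.

*Proof of Theorem 3.* Sufficiency follows from Proposition 2. If $f$ is unbiased, each coordinate of $\Phi(f-g)$ vanishes at every kernel. By Lemma 5 and homogeneity, it lies in $\sum_t(I_t\cap\mathcal P_n)$. Now apply Lemma 4. The term $t=T+1$ supplies the critics, and the other terms vanish unless $w_t\le\min(n,m_t)$. ∎

### 5.2 When DR-PG Is the Only Option

**Theorem 6.** *Every unbiased estimator from $n$ trajectories is doubly robust if and only if $n<n^\star$.*

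*Proof.* If $n<n^\star$, no layer contributes to $C$ in Theorem 3.

Suppose $n\ge n^\star$. Let $t$ be the earliest layer attaining the minimum in (1), and choose any $w_t$ rows of $O_t$. For each $k<t$, fewer than $w_k$ of these rows come from layers before $k$. Otherwise $w_k\le m_k$ and $w_k\le w_t$, contrary to the choice of $t$. Step 3 of Appendix A shows that such a minor $\Delta$ is nonzero. By (5), some determinantal control variate $C$ has $\Phi(C)=\Delta x^N$.

Choose a point $x$ with no zero coordinate such that

$$
\Delta(x)\ne0,\qquad \sum_rx_{s,a,r,\bot}=0\quad\text{for all }s\in\mathcal S_T,\ a\in\mathcal A_s.
$$

This is possible because $\Delta$ does not involve the last step, and there are at least two reward values. At this point $X_T=0$ and $D_T=0$, so all of $I_{T+1}$ vanishes, while $\Phi(C)$ does not. By Lemma 4, adding $C$ to one coordinate of $g$ gives an unbiased estimator that is not doubly robust. ∎

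**Special case of one trajectory** Suppose every intermediate layer has at least two states. For $n=1$ splicing does nothing, so every unbiased estimator is DR-PG with history-dependent critics. With the true critics $Q$ and $\nabla Q$, DR-PG equals

$$
\nabla J+\sum_t\gamma^t\Big(S_t(r_t+\gamma V_{t+1}-Q_t)+\gamma\nabla V_{t+1}-\nabla Q_t\Big).
$$

The $t$-th summand is a function of $h_{t+1}$ with mean zero given $(h_t,a_t)$, so it is uncorrelated with every function (2). The original DR-PG therefore has minimum covariance among all unbiased single-trajectory estimators, even when it exceeds the DAG Cramér–Rao bound.

**Special case of a bottleneck** If $w_t=1$ for some $1\le t\le T$ and an earlier state has two actions, then $n^\star=1$. The $1\times1$ determinants include the familiar deletion of products of scores before the bottleneck with rewards after it.

### 5.3 Variance Analysis

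We model side information by a prior $\mu$ over MDPs. The estimator may depend on $\mu$ and must remain unbiased in every MDP. Its risk is $\mathbb E_{M\sim\mu}\mathrm{Cov}_M(f)$. Accurate side information corresponds to a point mass.

For $1\le t\le T$, let $x^-$ be the variables of steps before $t$, and let $x^+$ be the rest. Let $K_t\subset\mathbb R[x^+]$ be the ideal generated by the entries of $y_t$ and of $D_ky_{k+1}$ for $k\ge t$.

**Lemma 7.** *(a) $I_tK_t\subset I_{T+1}$. (b) If $n\ge2$ and $f$ is doubly robust, every coordinate of $\Phi(f)$ lies in $K_t\mathbb R[x]$.*

*Proof.* The generators of $I_{T+1}$ are the entries of $O_ty_t$ and of $D_ky_{k+1}$ for $k\ge t$. For a $w_t\times w_t$ submatrix $B$ of $O_t$, we have $\det(B)\,y_t=\mathrm{adj}(B)\,By_t$. This proves (a).

The same list of generators shows that $I_{T+1}\subset K_t\mathbb R[x]$. Moreover, $\Phi(g)=\Phi(\mathrm{PG})\,y_0^{\,n-1}$ and $y_0=X_0\cdots X_{t-1}y_t$. Part (b) follows from Lemma 4. ∎

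**Theorem 8.** *Let $n\ge2$, and let the kernels of different layers be independent under $\mu$, as they are for a point mass. There is a spliced leave-one-out DR-PG $f^\star$ such that*

$$
\mathbb E_\mu\mathrm{Cov}_M(f^\star)\preceq\mathbb E_\mu\mathrm{Cov}_M(f)\quad\text{for every unbiased }f.
$$

*Proof.* Make the monomials of $\mathbb R[x]$ orthogonal, with

$$
\langle x^N,x^N\rangle=\lambda(N):=\mathbb E_\mu[P^N]/\omega(N).
$$

This form is positive semidefinite and satisfies $\langle\Phi(f),\Phi(f')\rangle=\mathbb E_\mu\mathbb E_M[\bar f\bar f']$. By independence, $\lambda$ is a product over layers.

Subtract from each coordinate of $\Phi(g)$ an orthogonal projection onto $I_{T+1}\cap\mathcal P_n$. By Lemma 4, this defines a spliced leave-one-out DR-PG $f^\star$. Let $F$ be any coordinate of $\Phi(f^\star)$. We claim that $F$ is also orthogonal to $I_t\cap\mathcal P_n$ for every $t\le T$.

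That space is spanned by products $\Delta\psi$, where $\Delta=\sum_N\Delta_N(x^-)^N$ is a minor of $O_t$ times a monomial in $x^-$, and $\psi$ is a monomial in $x^+$. Write $F=\sum_N(x^-)^NF_N(x^+)$, and put

$$
\varphi:=\sum_N\Delta_N\,\lambda(N)\,F_N.
$$

Since $\lambda$ factorizes,

$$
\langle F,\Delta\psi'\rangle=\langle\varphi,\psi'\rangle\quad\text{for all }\psi'\in\mathbb R[x^+]. \tag{6}
$$

Lemma 7(b) gives $F_N\in K_t$, hence $\varphi\in K_t$. Lemma 7(a) then gives $\Delta\varphi\in I_{T+1}$. All monomials of $\Delta$ have the same divergence, so $\Delta\varphi\in\mathcal P_n$ as well. Taking $\psi'=\varphi$ in (6) yields $\langle\varphi,\varphi\rangle=0$. By Cauchy–Schwarz, $\langle F,\Delta\psi\rangle=0$, which proves the claim.

Now let $f$ be unbiased. By Lemma 5, every coordinate of $\bar f-f^\star$ is orthogonal to every coordinate of $f^\star$. Therefore

$$
\mathbb E_\mu\mathrm{Cov}_M(f)\succeq\mathbb E_\mu\mathrm{Cov}_M(\bar f)=\mathbb E_\mu\mathrm{Cov}_M(f^\star)+\mathbb E_\mu\mathbb E_M\big[(\bar f-f^\star)(\bar f-f^\star)^\top\big].\qquad∎
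$$

The independence assumption cannot be dropped, even at the cost of a constant factor.

**Theorem 9.** *For every $w\ge2$, there are layers of width $w$, a policy with a scalar parameter, and a finite list of deterministic MDPs with the following properties for $n=n^\star=w$:*

1. *Some unbiased estimator has zero variance in every listed MDP.*
2. *The largest variance over the list is bounded away from zero among doubly robust estimators.*

The proof is in Appendix B.

**Discussions** A determinant lets the estimator read all $w$ tails before it corrects for the earlier actions. Under the priors of Theorem 8, tails carry no information about earlier layers once their starting states are given. In Theorem 9, the tails reveal which candidate produced the earlier rewards.

### 5.4 Practical Considerations

For $n<n^\star$, a search over leave-one-out critics followed by splicing misses no unbiased estimator. The critics of Theorem 8 come from a linear system of exponential size, and we do not claim an efficient way to compute them. Further knowledge, such as stationarity, a known transition graph or independence of rewards and next states, shrinks the model and can create additional control variates.

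The proofs of Theorems 3, 6 and 8 use only that $\mathrm{PG}(\tau)$ is an unbiased single-trajectory estimator. They therefore also hold for OPE, with step-wise importance sampling in place of PG and the corrections (2) formed under the known behavior policy.

## 6. Conclusion

Leave-one-out critics, splicing and determinants generate every unbiased PG estimator in a finite layered MDP. The determinants enlarge the class exactly when the batch size reaches $n^\star$. For $n\ge2$ they cannot improve on the best DR-PG when the side information is a single MDP, but they can when it is a list of candidates.

## Appendix A. Proof of Lemma 5

We work over $\mathbb C$. The minors have real coefficients, so the real statement follows by taking real parts. Let $\mathbb A$ be the affine space with coordinate ring $A=\mathbb C[x]$, graded here by total degree. We use two published results.

**Fact 10** (Weyman, 2003, Theorem 5.1.2). *Let $\mathbb B$ be a projective variety, and let $Z\subset\mathbb A\times\mathbb B$ be the total space of a subbundle of the trivial bundle. Let $\xi$ be the dual of the quotient bundle. The graded free modules*

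$$
\mathbf F_j=\bigoplus_{q\ge0}H^q\big(\mathbb B,\Lambda^{j+q}\xi\big)\otimes A(-j-q)
$$

*form a complex, with degree-preserving maps $\mathbf F_j\to\mathbf F_{j-1}$, whose homology at $\mathbf F_0$ is $H^0(Z,\mathcal O_Z)$.*

**Fact 11** (Bott's formula; Okonek et al., 1980, Chapter I, §1.1). *On the space of lines in $\mathbb C^w$, let $L$ be the tautological line bundle and let $U=\mathbb C^w/L$. For $0\le i<w$ and $c\ge0$, the bundle $\Lambda^iU^*\otimes L^{\otimes c}=\Omega^i(i-c)$ has nonzero cohomology only in two cases:*

- *(a) If $c=i$, only $H^i$ is nonzero, and it has dimension one.*
- *(b) If $c\ge w$, only $H^{w-1}$ is nonzero. It has dimension one when $i=0$ and $c=w$.*

**Step 1: A vector bundle.** Let $\mathbb B$ be the product of projective spaces whose points are sequences of lines $L_t\subset\mathbb C^{\mathcal S_t}$, for $0\le t\le T+1$. Define

$$
Z:=\{(x,L):\ X_tL_{t+1}\subset L_t\ \text{ and }\ D_tL_{t+1}=0\ \text{ for }0\le t\le T\}.
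$$

The entries of the $X_t$ and $D_t$ are independent linear forms. Hence $Z$ is a subbundle, and in particular is reduced and irreducible. With $d_t$ the number of rows of $D_t$, the dual of the quotient bundle is

$$
\xi=\bigoplus_{t=0}^TL_{t+1}\otimes\big(U_t^*\oplus\mathcal O^{d_t}\big).
$$

Let $I\subset A$ be the ideal of polynomials vanishing on the projection of $Z$ to $\mathbb A$. It is the annihilator of $H^0(Z,\mathcal O_Z)$. Induction on $t$ gives $O_tL_t=0$ on $Z$, so $I_t\subset I$ for every $t$.

**Step 2: Counting the generators of $I$.** For a set $R$ of rows, let $c_k(R)$ be the number of its rows that come from layers before $k$. Call a pair $(t,R)$ *basic* if $R$ consists of $w_t$ rows of $O_t$ and

$$
c_k(R)<w_k\quad\text{for all }k<t.
$$

Define the degree of this pair as $\sum_{k\le t}c_k(R)$.

The exterior algebra of $\xi$ is a direct sum indexed by integers $0\le i_t<w_t$ and subsets $R_t$ of the rows of $D_t$. The corresponding summand is

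$$
\bigotimes_{t=0}^{T+1}\big(\Lambda^{i_t}U_t^*\otimes L_t^{\otimes c_t}\big),\qquad c_0=0,\quad c_{t+1}=i_t+|R_t|,\quad i_{T+1}=0.
$$

It has exterior degree $\sum_tc_t$. By the Künneth formula, it has cohomology only if every factor is in case (a) or (b) of Fact 11. It then contributes to $\mathbf F_j$, where $j$ is the exterior degree minus the cohomological degree:

$$
j=\sum_{t\text{ in case (b)}}(c_t-w_t+1).
$$

Every term of this sum is positive, so $\mathbf F_j=0$ for $j<0$.

If $j=0$, then $c_t=i_t$ for all $t$. Working backward from $i_{T+1}=0$ forces every $i_t$ to be zero and every $R_t$ to be empty. Thus $\mathbf F_0=A$.

If $j=1$, exactly one layer $t$ is in case (b), and $c_t=w_t$. The same backward argument gives $i_k=0$ and $R_k=\emptyset$ for $k\ge t$. For $k<t$, we have $c_k=i_k<w_k$ and $c_{k+1}=c_k+|R_k|$. These summands therefore correspond bijectively to basic pairs $(t,\bigcup_kR_k)$. Each contributes one generator of $\mathbf F_1$, in the degree of the pair.

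Fact 10 now gives $A/\mathrm{im}(\mathbf F_1)\cong H^0(Z,\mathcal O_Z)$. Comparing annihilators shows that $I=\mathrm{im}(\mathbf F_1)$. So $I$ is generated by one homogeneous polynomial for each basic pair, of the degree of that pair.

**Step 3: The generators can be taken to be minors.** Let $\Delta_{t,R}$ be the minor of a basic pair. To see that it is nonzero, order $R$ by layer and set its $j$-th row, as a row of the relevant $D_k$, to the $j$-th unit vector. Set each $X_k$ to the rectangular identity matrix. The inequalities $c_k(R)\le w_k$ for $k\le t$ ensure that each unit vector exists and survives to layer $t$. The minor then equals $\pm1$.

Extend the entries of the $X_k$ and $D_k$ to a linear coordinate system. Grade $A$ by the degree in each row of each $D_k$, and by the degree in each $X_k$. Then $\Delta_{t,R}$ is homogeneous, with

- degree one in each row of $R$, and zero in all other rows;
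- degree $c_k(R)$ in $X_k$ for $k<t$, and zero in $X_k$ for $k\ge t$.

Its total degree is the degree of the pair.

Suppose the multidegree of another basic minor $\Delta_{t',R'}$ is coordinatewise at most that of $\Delta_{t,R}$. Then $R'\subset R$. If $t'<t$, we get $w_{t'}=|R'|\le c_{t'}(R)<w_{t'}$, which is impossible. If $t'>t$, then $\Delta_{t',R'}$ has positive degree in $X_t$, which is also impossible. So $t'=t$ and $R'=R$. It follows that no basic minor lies in the ideal generated by the others.

The basic minors thus minimally generate an ideal $I'\subset I$. Suppose $\delta$ is the least degree in which $I'$ and $I$ differ, and let $\mathfrak m$ be the ideal of all variables. Then $(\mathfrak mI)_\delta=(\mathfrak mI')_\delta$. By Step 2,

$$
\dim I_\delta/(\mathfrak mI)_\delta\le\#\{\text{basic pairs of degree }\delta\}=\dim I'_\delta/(\mathfrak mI')_\delta.
$$

This forces $I_\delta=I'_\delta$, a contradiction. Hence $I=I'=\sum_tI_t$.

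**Step 4: Returning to MDPs.** Suppose $F\in\mathcal P_n$ vanishes at every kernel. Kernels contain an open subset of the real affine space defined by

$$
\sum_{r,s'}x_{s,a,r,s'}=1\quad\text{for all }(s,a). \tag{7}
$$

So $F$ vanishes at all complex solutions of (7).

Consider a point $(x,L)\in Z$ at which every entry $y(s)$ of every $y_t$ is nonzero. Such points form an open set. This set contains every kernel, paired with the lines spanned by all-ones vectors, so it is dense in $Z$.

At such a point $y_{t+1}\in L_{t+1}$, hence $D_ty_{t+1}=0$. This says that

$$
\sum_{r,s'}x_{s,a,r,s'}\,y(s')=y(s)
$$

for every non-reference action. The equation $y_t=X_ty_{t+1}$ then gives the same identity for the reference action. Therefore $x'_{s,a,r,s'}:=x_{s,a,r,s'}\,y(s')/y(s)$ solves (7). The rescaling telescopes along each trajectory, so $F(x)=y_0^nF(x')=0$. By density, $F\in I=\sum_tI_t$. ∎

## Appendix B. Proof of Theorem 9

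**Construction.** Let $T=2$ and $\mathcal S_1=\{1,\dots,w\}$. Let $\mathcal S_2$ have $w$ states, two of which are called *off* and *on*. The start state has actions $0,\dots,w$, and every other state has one action. Thus $n^\star=w$. The reward set is $\{0,1,-1/w\}$. We differentiate at $\theta=0$ the policy

$$
\pi_\theta(0)=\frac1{w+1}-w\theta,\qquad \pi_\theta(j)=\frac1{w+1}+\theta\quad(j\ge1).
$$

In the auxiliary MDP $M_\circ$, all rewards are zero. Action $j\ge1$ leads to state $j$, action $0$ leads to state $1$, and every state of $\mathcal S_1$ leads to *off*. Its gradient is $0$. The list consists of the following modifications of $M_\circ$, each with gradient $1$:

- $M_j$, for $1\le j\le w$, in which action $j$ pays $1$.
- $M_B$, for nonempty $B\subset\mathcal S_1$, in which action $0$ pays $-1/w$ and the states in $B$ lead to *on*.

Call a batch *plausible* if it has positive probability in some listed MDP. An unbiased estimator has zero variance on the list exactly when it equals $1$ on all plausible batches.

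**Proof of part 1.** For functions $\alpha,\beta$ of a general MDP $M$, write $\alpha\equiv\beta$ if $\alpha-\beta=\mathbb E_Mh$ for all $M$, for some $h$ that vanishes on plausible batches. It suffices to show $\nabla J\equiv1$, since $1+h$ is then the required estimator.

Let $z_j=P(r_0=1\mid a_0=j)$ for $j\ge1$, and let $z_0=P(r_0=-1/w\mid a_0=0)$. Put

$$
p_{as}=P(s_1=s\mid a_0=a),\qquad \eta=1-\prod_{s\in\mathcal S_1}P(s_2=\textit{off}\mid s_1=s).
$$

Let $\sigma$ be a bijection from $w$ of the actions onto $\mathcal S_1$. Consider the event that the trajectories take those actions in increasing order, reach the states $\sigma(a)$, and do not all continue to *off*. Its probability is $(w+1)^{-w}\eta\prod_ap_{a\sigma(a)}$. Only two bijections occur in plausible batches, and they give

$$
\alpha=\eta\prod_{j\ge1}p_{jj},\qquad \alpha'=\eta\,p_{01}\prod_{j\ge2}p_{jj}.
$$

For every other bijection, $\eta\prod_ap_{a\sigma(a)}\equiv0$. We obtain four relations.

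1. On a plausible batch, $\mathrm{PG}(\tau^1)$ equals $w+1$ if the first reward of $\tau^1$ is nonzero, and equals $0$ otherwise. Hence $\nabla J\equiv z_0+\sum_{j\ge1}z_j$.
2. In a plausible batch with actions $(1,\dots,w)$, either exactly one trajectory is paid $1$ or some trajectory reaches *on*, but not both. Hence $\alpha+\sum_{j\ge1}z_j\equiv1$.
3. In a plausible batch with actions $(0,2,\dots,w)$, the first trajectory is paid $-1/w$ exactly when some trajectory reaches *on*. Hence $z_0\equiv\alpha'$.
4. The $(w+1)\times(w+1)$ matrix $(\mathbf 1\mid p)$ is singular, since the rows of $p$ sum to one. Expand $\eta\det(\mathbf 1\mid p)=0$ as a signed sum over the bijections $\sigma$. The terms $\alpha$ and $\alpha'$ have opposite signs, so $\alpha\equiv\alpha'$.

Together, these relations give $\nabla J\equiv1$.

**Proof of part 2.** Suppose a doubly robust $f$ equals $1$ on all plausible batches. Then so does $\bar f$. For each $B\subset\mathcal S_1$, let $N_B$ be the counts of the following batch: all rewards are zero, and trajectory $j$ takes action $j$, reaches state $j$, and then moves to *on* if $j\in B$ and to *off* otherwise. For $B\ne\emptyset$ this batch is plausible, so $\bar f(N_B)=1$.

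In $\Phi(f)$, make the following substitutions for the variables after the first step:

- $+1$ for each zero-reward transition into *off* or $\bot$;
- $-1$ for each zero-reward transition into *on*;
- $0$ for all others.

Then $y_1=0$. Since $D_1$ and $D_2$ have no rows, all of $K_1$ vanishes. By Lemma 7(b), the resulting polynomial in the first-step variables is identically zero. The weight $\omega(N_B)=w!\,(w+1)^{-w}$ does not depend on $B$, so the coefficient of $\prod_{j\ge1}x_{s_0,j,0,j}$ gives

$$
\sum_{B\subset\mathcal S_1}(-1)^{|B|}\,\bar f(N_B)=0.
$$

It follows that $\bar f(N_\emptyset)=1$.

Now consider a batch from $M_\circ$. If it omits some action $j\ge1$, it is also a batch of $M_j$. Otherwise its counts are $N_\emptyset$. Thus $\bar f=1$ almost surely under $M_\circ$, whose gradient is $0$. This contradicts unbiasedness.

Finally, spliced doubly robust estimators form a finite-dimensional affine space. The sum of the variances over the list is a nonnegative quadratic function on this space, so it attains its minimum. We have shown that this minimum is not zero. Since splicing cannot increase variance, the same positive lower bound holds for all doubly robust estimators. ∎
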